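\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\T}{{\rm T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\LARGE Conserved Quantities of Topology-Preserving Semistabilizers for Networks with Range-Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semistable network with bounded variance can conserve only those linear quantities that its noise does not affect. This report asks how many of them survive when the feedback must respect an undirected network topology. We assume that the noise matrix $D$ has a connected graph and the same range as its transpose, as symmetric, skew-symmetric and normal matrices do. For node states in $\RR^{q}$ with $q\geq2$, noise matrix $D\otimes I_{q}$ and matrix-valued gains, we obtain the exact answer. All noise-free quantities can be conserved if at least one node passes a rank test on its neighborhood. Otherwise the best feedback loses exactly one. No genericity or definiteness is assumed, and the designs are constructive. For scalar node states we show that at most one quantity is lost, and we decide the loss in several cases, including all chordal graphs. Without range symmetry the loss can grow linearly with the network size, and for irreducible $D$ we bound it by the mismatch between the two ranges.
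\end{abstract}

\section{Introduction}

Linear-quadratic semistabilizers were introduced by Hui and Liu \cite{HL} as a stochastic, topology-preserving version of optimal semistable control \cite{HHC,Hui}. One asks for semistability, rather than asymptotic stability, because the limiting state should retain information about the initial state. This information is carried by the conserved quantities of the closed loop. A quantity that is left invariant by the drift but is affected by the noise performs a random walk. Hence only noise-free quantities can be conserved at finite cost.

The formulation in \cite{HL} does not say how many of these quantities a semistabilizer can keep. A stabilizing feedback is admissible and keeps none. The closed-loop matrix $-DD^{\T}$ keeps all of them, but it couples nodes at distance two. Lemma 6.1 of \cite{HL} uses the closed-loop matrix $DC$ with $C$ diagonal. This choice has the right topology and keeps every noise-free quantity, but it need not be semistable.

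Three examples show what is involved. In the first, the noise matrix is the adjacency matrix of a star with $n$ nodes. There are $n-2$ noise-free quantities. A symmetric closed loop can conserve none of them, while a nonsymmetric one can conserve them all. In the second, the noise matrix is the adjacency matrix of the $m\times m$ grid. There are $m$ noise-free quantities, and conserving them all forces the closed-loop matrix to have zero trace. The best design keeps exactly $m-1$. The third example is the transposed problem, in which the set of equilibria is prescribed. It arises when agents in the plane or in space must converge to an affine image of a given shape.

In the first part of this report, we solve the problem for connected, range-symmetric noise when the node states have dimension $q\geq2$ (Theorem~\ref{main}). The trace obstruction of the grid is the only obstruction, and it costs exactly one quantity. The design rests on two observations. A noise direction of minimal support acts as damping at a single node, provided that the controller ignores a few state coordinates. Mixing the channels inside each node then restores the connectivity that the ignored coordinates had supplied. For $q=1$ we determine the maximum to within one in general, and exactly in several cases (Theorem~\ref{scalar}). In the second part, we drop range symmetry and give upper and lower bounds on the loss (Theorem~\ref{general}).

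The closest earlier results concern definite or generic data. Semidefinite programming gives symmetric protocols for a prescribed subspace when such protocols exist \cite{BSB}, and graph conditions for affine formations are known for generic configurations \cite{Lin}. For a zero pattern with independent entries, Belabbas \cite{Bel} gave a necessary and a sufficient condition for stability. These conditions agree for symmetric patterns \cite{KB}. In general they differ, and the sufficient one is NP-complete \cite{PRP}. In our problem the conservation laws impose linear relations among the entries, so these results do not apply.

We borrow two ideas. One is stabilization by a diagonal factor, due to Fisher and Fuller \cite{FF} and Ballantine \cite{Bal}. The other is the choice of pivots in the theorem of Hannenhalli and Pevzner on sorting by reversals \cite{HP,Ber}. That theorem was recast as elimination over $\mathbb{F}_{2}$ in \cite{HV,CD}; see \cite{CLW} for other fields.

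\section{Problem Formulation for Conserved Quantities}

Let $\cG$ be an undirected graph on $\cV=\{1,\ldots,n\}$, where $n\geq2$, and let $\Gamma_{j}\subseteq\cV\setminus\{j\}$ be the set of neighbors of $j$. Let $\cM_{q}$ be the space of real $nq\times nq$ matrices whose $q\times q$ block $(k,l)$ is zero whenever $k\neq l$ are not adjacent. We write $\Ran(\cdot)$ and $\Nul(\cdot)$ for range and null space, $e_{j}$ for a coordinate vector, and $\mathbf{1}$ for the vector of ones. The \emph{graph of a square matrix} $N$ joins $k\neq l$ when $N_{kl}\neq0$ or $N_{lk}\neq0$. A real matrix $N$ is \emph{range symmetric} if $\Ran(N)=\Ran(N^{\T})$.

Given $A,D\in\cM_{1}$, consider the network of \cite{HL} with node states in $\RR^{q}$,
\begin{equation}\label{plant}
\dot{x}(t)=(A\otimes I_{q})x(t)+Kx(t)+\bD w(t),\qquad \bD=D\otimes I_{q},
\end{equation}
where $w$ is standard white noise and $K\in\cM_{q}$. Thus the gains are $q\times q$ matrices, as in the two-dimensional example of \cite{HL}. The closed-loop matrix $\tilde{A}=A\otimes I_{q}+K$ ranges over all of $\cM_{q}$, so we design $\tilde{A}$ directly.

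The matrix $\tilde{A}$ is \emph{semistable} if $\lim_{t\to\infty}e^{\tilde{A}t}$ exists. Equivalently, its nonzero eigenvalues have negative real parts and $\Ran(\tilde{A})\cap\Nul(\tilde{A})=\{0\}$. For such a matrix, Lemma 3.2 of \cite{HL} shows that the state covariance converges if and only if $\Nul(\tilde{A}^{\T})\subseteq\Nul(\bD^{\T})$. The quadratic cost of \cite{HL} is then finite. Following \cite{HL}, the pair $(\tilde{A},\bD)$ is \emph{semicontrollable} if $\sum_{i\geq0}\Ran(\tilde{A}^{i}\bD)=\Ran(\tilde{A})$.

\begin{definition}
A matrix $\tilde{A}\in\cM_{q}$ is \emph{admissible} if it is semistable and $\Ran(\bD)\subseteq\Ran(\tilde{A})$. Its \emph{conserved quantities} are the functions $z^{\T}x$ with $z\in\Nul(\tilde{A}^{\T})$. We set
\[
\mu_{q}=\max\{\dim\Nul(\tilde{A}^{\T}):\tilde{A}\ \mbox{is admissible}\}.
\]
\end{definition}

Conserved quantities are constant along sample paths of (\ref{plant}). Let $\nu=\dim\Nul(D^{\T})$. There are $q\nu$ independent noise-free quantities, and so $\mu_{q}\leq q\nu$. Our aim is to find $\mu_{q}$. We require a finite cost but do not minimize it. Sections IV and V use the following assumptions.

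\begin{assumption}\label{A1}
The graph of $D$ is connected.
\end{assumption}

\begin{assumption}\label{A2}
$D$ is range symmetric.
\end{assumption}

Assumption~\ref{A2} holds if $D$ is normal or if $D+D^{\T}$ is semidefinite. Under it, row $j$ of $D$ is zero if and only if column $j$ is zero. Together with Assumption~\ref{A1}, this shows that $D$ has no zero row and no zero column.

\section{Mathematical Preliminaries}

A square matrix of rank $\rho$ is \emph{nested} in a given ordering of its indices if its first $\rho$ leading principal minors are nonzero. A real nested matrix can be made semistable by a diagonal factor (Lemma~\ref{FFlemma} in the Appendix). In this section we obtain nested matrices from a single free parameter.

\begin{definition}
Let $M$ be Hermitian and let $v$ be a vector of the same order. A nonempty index set $X$ is \emph{detached} for $(M,v)$ if $v_{X}=0$, if $M_{xy}=0$ for all $x\in X$ and $y\notin X$, and if $M_{XX}$ has no zero row.
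\end{definition}

If the graph of $M$ is connected and $v\neq0$, then no set is detached.

\begin{lemma}\label{pivot}
Suppose that $(M,v)$ has no detached set. Then there is an ordering in which $M+tvv^{*}$ is nested for all but finitely many $t\in\RR$.
\end{lemma}

\begin{IEEEproof}
We use induction on the order of $M$. If $v=0$, then $M=0$, since otherwise the indices of the nonzero rows would form a detached set. So let $v\neq0$. An invertible diagonal congruence preserves both the hypothesis and the conclusion. We may therefore assume that $v$ is the indicator vector of a nonempty set $B$.

For $j\in B$ and $x,y\neq j$, define
\begin{equation}\label{reduce}
v^{j}_{x}=M_{xj}-M_{jj}v_{x},\qquad M^{j}_{xy}=M_{xy}-v_{x}M_{jy}-v^{j}_{x}v_{y}.
\end{equation}
The matrix $M^{j}$ is Hermitian. For $t\neq-M_{jj}$, the Schur complement of the $(j,j)$ entry in $M+tvv^{*}$ is
\[
M^{j}-(t+M_{jj})^{-1}v^{j}(v^{j})^{*}.
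\]
The map $t\mapsto-(t+M_{jj})^{-1}$ is injective. Hence it suffices to find $j\in B$ such that $(M^{j},v^{j})$ has no detached set, and to place $j$ first.

Suppose instead that for each $j\in B$ there is a set $X_{j}\not\ni j$ that is detached for $(M^{j},v^{j})$. By (\ref{reduce}),
\begin{equation}\label{P1}
M_{xy}=v_{x}M_{jy}\qquad\mbox{for all }x\in X_{j},\ y\notin X_{j},
\end{equation}
where the case $y=j$ expresses $v^{j}_{x}=0$. In particular, $M_{jy}=M_{jj}v_{y}$ for $y\in X_{j}$. The condition on the rows now reads
\begin{equation}\label{P2}
\mbox{for each }x\in X_{j}\mbox{ there is }y\in X_{j}\mbox{ with }M_{xy}\neq M_{jj}v_{x}v_{y}.
\end{equation}
If $X_{j}\cap B$ were empty, then (\ref{P1}) and (\ref{P2}) would make $X_{j}$ detached for $(M,v)$. Write $j\to k$ when $k\in X_{j}\cap B$. This digraph on $B$ has no loops, and every vertex has an outgoing arc. It therefore has a shortest directed cycle. By (\ref{P1}), an arc $j\to k$ gives $M_{kj}=M_{jk}=M_{jj}$.

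First, suppose that the cycle contains $j\to k\to x$ with $M_{jj}\neq M_{kk}$. Then $j\notin X_{k}$, since $k\to j$ would give $M_{jk}=M_{kk}$. Applying (\ref{P1}) to $X_{k}$ gives $M_{xj}=M_{kj}=M_{jj}$. If $x\notin X_{j}$, then applying (\ref{P1}) to $X_{j}$ gives $M_{jx}=M_{kx}=M_{kk}$. These two equalities are incompatible, because $M$ is Hermitian. Thus $j\to x$, which shortens the cycle. Consequently $M_{jj}$ is constant along the cycle.

Next, let $\sigma(j)$ be the number of indices $y$ with $M_{jy}\neq M_{jj}v_{y}$, and let $j\to k$ be an arc of the cycle. By (\ref{P1}), the indices outside $X_{j}$ contribute equally to $\sigma(j)$ and $\sigma(k)$. The indices in $X_{j}$ contribute nothing to $\sigma(j)$, and by (\ref{P2}) they contribute at least one to $\sigma(k)$. Hence $\sigma$ increases strictly around the cycle, which is impossible.
\end{IEEEproof}

\begin{remark}
The count $\sigma$ adapts the score used in \cite{Ber}. Over $\mathbb{F}_{2}$, a symmetric matrix with a connected graph and a nonzero diagonal entry is always nested in some ordering \cite{HP,CD}. Over $\RR$ the parameter is needed, since all principal minors of order two of $\mathbf{1}\mathbf{1}^{\T}-2I_{3}$ vanish. \hfill$\blacklozenge$
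\end{remark}

\begin{lemma}\label{stab}
Let $N$ be range symmetric with a connected graph, let $v\neq0$ be real, and let $\rho=\dim(\Ran(N)+\RR v)$. Then there are real numbers $\alpha$, $\beta$, $t\neq0$ and an invertible real diagonal matrix $C$ such that $(\alpha N+\beta N^{\T}+tvv^{\T})C$ has $\rho$ distinct negative eigenvalues.
\end{lemma}

\begin{IEEEproof}
For all but finitely many $\theta\in\mathbb{C}$, the matrix $N+\theta N^{\T}$ has the same graph as $N$ and rank at least that of $N$. By range symmetry, its range is then the complexification of $\Ran(N)$. Choose $\zeta\neq0$ such that $\bar{\zeta}/\zeta$ is such a value of $\theta$, and put $M=\zeta N+\bar{\zeta}N^{\T}$. This matrix is Hermitian. By Lemmas~\ref{pivot} and \ref{kernel}, there are an ordering and a real $t$ for which the first $\rho$ leading principal minors of $M+tvv^{\T}$ are nonzero.

The corresponding minors of $\alpha N+\beta N^{\T}+tvv^{\T}$ are therefore nonzero polynomials in $(\alpha,\beta,t)$. Choose a real point with $t\neq0$ at which none of them vanishes. The range of the resulting matrix lies in $\Ran(N)+\RR v$, so the matrix has rank $\rho$ and is nested. Lemma~\ref{FFlemma} provides $C$.
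\end{IEEEproof}

We will also use the following fact. If the range of a matrix lies in a subspace of dimension $\rho$, and the matrix has $\rho$ distinct negative eigenvalues, then it is semistable and its range is that subspace.

\section{Determined Nodes and Virtual Leaks}

\subsection{Determined Nodes}

\begin{definition}
A node $j$ is \emph{determined} if every $z\in\Nul(D^{\T})$ that vanishes on $\Gamma_{j}$ also vanishes at $j$.
\end{definition}

If the columns of $Z$ form a basis of $\Nul(D^{\T})$, this says that row $j$ of $Z$ lies in the span of the rows indexed by $\Gamma_{j}$. Since $\Ran(D)=\Nul(D^{\T})^{\perp}$, an equivalent condition is that there exists
\begin{equation}\label{udef}
u\in\Ran(D),\qquad u_{j}=1,\qquad {\rm supp}\,u\subseteq\Gamma_{j}\cup\{j\}.
\end{equation}
In particular, $j$ is determined whenever $D_{jj}\neq0$.

\begin{lemma}\label{trace}
If $D\neq0$ and no node is determined, then $\mu_{q}\leq q\nu-1$ for every $q\geq1$.
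\end{lemma}

\begin{IEEEproof}
Suppose that $\tilde{A}$ is admissible and $\Nul(\tilde{A}^{\T})=\Nul(D^{\T})\otimes\RR^{q}$. For each $j$, choose $z\in\Nul(D^{\T})$ that vanishes on $\Gamma_{j}$ and has $z_{j}=1$. Block $j$ of the equation $(z^{\T}\otimes I_{q})\tilde{A}=0$ reads $\tilde{A}_{jj}=0$. Hence ${\rm tr}\,\tilde{A}=0$. A semistable matrix with zero trace is zero, which contradicts $\Ran(\bD)\subseteq\Ran(\tilde{A})$.
\end{IEEEproof}

The next lemma is a standard property of vectors of minimal support.

\begin{lemma}\label{elementary}
Let $u$ have minimal support among the vectors satisfying (\ref{udef}), and let $X=\{j\}\cup\{k:u_{k}=0\}$. Then no nonzero vector of $\Ran(D)$ vanishes on $X$.
\end{lemma}

\begin{IEEEproof}
Such a vector would be supported in $({\rm supp}\,u)\setminus\{j\}$. Subtracting a suitable multiple of it from $u$ would preserve (\ref{udef}) and reduce the support.
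\end{IEEEproof}

\subsection{Virtual Leaks}

A \emph{leak} at node $j$ is a feedback term $te_{j}e_{j}^{\T}$. It supplies the free parameter of Lemma~\ref{stab}, but it costs a conserved quantity unless $e_{j}\in\Ran(D)$. The term $tue_{j}^{\T}$, with $u$ as in Lemma~\ref{elementary}, costs nothing and agrees with a leak on the coordinates in $X$. We call it a \emph{virtual leak}. The following lemma covers both kinds. The matrix $P$ specifies which local measurements enter the closed loop.

\begin{lemma}\label{realize}
Let Assumption~\ref{A2} hold and put $\cU=\Ran(\bD)$. Let $P={\rm diag}(P_{1},\ldots,P_{n})$, where $P_{k}\in\RR^{m_{k}\times q}$ and $m_{k}\geq0$, and let $b,g\in\RR^{nq}$. Suppose that
\begin{itemize}
\item[$i$)] $bg^{\T}\in\cM_{q}$ and $Pb=Pg\neq0$;
\item[$ii$)] $P$ is injective on $\cU+\RR b$;
\item[$iii$)] the graph of $P\bD P^{\T}$ is connected.
\end{itemize}
Then there are real $\alpha$, $\beta$, $t\neq0$ and an invertible diagonal $C$ such that
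\begin{equation}\label{design}
\tilde{A}=(\alpha\bD+\beta\bD^{\T}+tbg^{\T})P^{\T}CP
\end{equation}
is admissible and $\Ran(\tilde{A})=\cU+\RR b$. Its nonzero eigenvalues are real and simple.
\end{lemma}

\begin{IEEEproof}
By range symmetry, $\bD=Y\Sigma Y^{\T}$, where the columns of $Y$ form a basis of $\cU$ and $\Sigma$ is invertible. By $ii$), $PY$ has full column rank. Hence $N=P\bD P^{\T}$ is range symmetric with range $P\cU$. With $v=Pb$, we have
\[
\rho=\dim(\Ran(N)+\RR v)=\dim(\cU+\RR b).
\]
Take $\alpha,\beta,t,C$ from Lemma~\ref{stab}. Since $P^{\T}CP$ is block diagonal and $\cG$ is undirected, $\tilde{A}\in\cM_{q}$. Moving the last factor $P$ in (\ref{design}) to the front preserves the nonzero eigenvalues. By $i$), it produces $(\alpha N+\beta N^{\T}+tvv^{\T})C$. Thus $\tilde{A}$ has $\rho$ distinct negative eigenvalues. Its range lies in $\cU+\RR b$, and the result follows.
\end{IEEEproof}

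\section{Maximally Conserving Control Design for Network Systems}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[$i$)] If $q\geq2$, then
\[
\mu_{q}=\begin{cases}q\nu,&\mbox{if some node is determined},\\ q\nu-1,&\mbox{otherwise}.\end{cases}
\]
\item[$ii$)] For every $q\geq1$ and every node $j$, there is an admissible $\tilde{A}$ whose conserved quantities are exactly the noise-free quantities that do not involve the first coordinate of $x_{j}$.
\end{itemize}
In both parts, $\tilde{A}$ can be chosen so that its nonzero eigenvalues are real and simple and $(\tilde{A},\bD)$ is semicontrollable.
\end{theorem}

\begin{IEEEproof}
We begin with $ii$). Take $P_{k}=I_{q}+\mathbf{1}\mathbf{1}^{\T}$ for all $k$, and $b=g=e_{j}\otimes e_{1}$. Block $(k,l)$ of $P\bD P^{\T}$ is $D_{kl}P_{k}P_{l}^{\T}$, and all entries of $P_{k}P_{l}^{\T}$ are positive. Since $n\geq2$ and the graph of $D$ is connected, the graph of $P\bD P^{\T}$ is connected. Lemma~\ref{realize} gives an admissible $\tilde{A}$ with range $\cU+\RR b$, as required.

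If $b\in\cU$, semicontrollability is immediate. Otherwise it suffices to show that $\tilde{A}\cU\not\subseteq\cU$. Modulo $\cU$, we have $\tilde{A}y=t(g^{\T}P^{\T}CPy)b$. Here $g^{\T}P^{\T}CP$ is a nonzero functional of the coordinates of node $j$. It does not vanish on $\cU=\Ran(D)\otimes\RR^{q}$, because row $j$ of $D$ is nonzero. This proves $ii$).

If no node is determined, $i$) follows from $ii$) and Lemma~\ref{trace}. Now let $q\geq2$, let $j$ be determined, and take $u$ and $X$ from Lemma~\ref{elementary}. Put
\begin{equation}\label{choice}
b=u\otimes e_{1},\qquad g=e_{j}\otimes e_{1},\qquad
P_{k}=\begin{cases}I_{q}+\mathbf{1}\mathbf{1}^{\T},&k\in X,\\ \big[\,0\quad I_{q-1}+\mathbf{1}\mathbf{1}^{\T}\,\big],&k\notin X.\end{cases}
\end{equation}
We check the three conditions of Lemma~\ref{realize}.

First, $bg^{\T}\in\cM_{q}$ by (\ref{udef}). Block $k$ of $Pb$ is $u_{k}P_{k}e_{1}$. It vanishes for $k\in X\setminus\{j\}$ because $u_{k}=0$, and for $k\notin X$ because $P_{k}e_{1}=0$. Hence $Pb=Pg\neq0$.

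Second, $b\in\cU$. Let $y=\sum_{a=1}^{q}y^{a}\otimes e_{a}$ with $y^{a}\in\Ran(D)$, and suppose that $Py=0$. Then $y^{a}=0$ for $a\geq2$, and $y^{1}$ vanishes on $X$. By Lemma~\ref{elementary}, $y^{1}=0$.

Third, since $q\geq2$, every $P_{k}$ has at least one row. Its entries are nonnegative and its last column is positive. So all entries of $P_{k}P_{l}^{\T}$ are positive, and the graph of $P\bD P^{\T}$ is connected as before.

Lemma~\ref{realize} gives an admissible $\tilde{A}$ with $\Ran(\tilde{A})=\Ran(\bD)$. It has $q\nu$ conserved quantities, and $(\tilde{A},\bD)$ is semicontrollable.
\end{IEEEproof}

\begin{remark}
Under the same assumptions and for $q\geq2$, one nonzero diagonal entry of $D$ is enough to conserve every noise-free quantity. When no node is determined, gains of the form $K_{0}\otimes I_{q}$ lose at least $q$ quantities, whereas matrix gains lose only one. \hfill$\blacklozenge$
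\end{remark}

\begin{corollary}\label{equil}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $q\geq2$. There is a semistable $L\in\cM_{q}$ with $\Nul(L)=\Nul(D)\otimes\RR^{q}$ if and only if some node is determined.
\end{corollary}

\begin{IEEEproof}
The matrix $L$ has these properties if and only if $L^{\T}$ is admissible and has $q\nu$ conserved quantities.
\end{IEEEproof}

For instance, let $D$ be a symmetric stress matrix with a connected graph, whose null space consists of the affine functions of points $p_{1},\ldots,p_{n}\in\RR^{q}$, $q\geq2$. By Corollary~\ref{equil}, the affine images of this configuration are the equilibria of a semistable matrix-weighted protocol on $\cG$ if and only if some $p_{j}$ lies in the affine hull of its neighbors. The stress may be indefinite and the points need not be in general position.

For $q=1$, the blocks $P_{k}$ with $k\notin X$ in (\ref{choice}) are empty, and connectivity can fail. The method then gives the following result.

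\begin{theorem}\label{scalar}
Let Assumptions~\ref{A1} and \ref{A2} hold. Then $\nu-1\leq\mu_{1}\leq\nu$, and $\mu_{1}=\nu-1$ if no node is determined. Furthermore:
\begin{itemize}
\item[$i$)] If $\Ran(D)$ contains a nonzero vector supported on a clique of $\cG$, then $\mu_{1}=\nu$. This is the case if $\cG$ is chordal or has a clique with more than $\nu$ nodes.
\item[$ii$)] Suppose that $\cG$ is the graph of $D$, that $D$ has zero diagonal, and that $\cG$ stays connected when any proper subset of any $\Gamma_{j}$ is deleted. Then $\mu_{1}=\nu$ if and only if some node is determined.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The first assertion follows from Theorem~\ref{main} $ii$) and Lemma~\ref{trace}.

For $i$), apply Lemma~\ref{realize} with $P=I_{n}$ and with $b=g$ equal to the given vector. A chordal graph has a node $j$ for which $\Gamma_{j}\cup\{j\}$ is a clique \cite{Dirac}, and column $j$ of $D$ is then a suitable vector. If a clique has more than $\nu$ nodes, its coordinate subspace meets $\Ran(D)$ nontrivially, because $\dim\Ran(D)=n-\nu$.

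For $ii$), let $j$ be determined and take $u$ and $X$ from Lemma~\ref{elementary}. Column $j$ of $D$ is nonzero and is supported in $\Gamma_{j}$. By that lemma it does not vanish on $X$. Hence $\cV\setminus X$ is a proper subset of $\Gamma_{j}$, and the graph of $D_{XX}$ is connected. Apply Lemma~\ref{realize} with $b=u$, $g=e_{j}$, and $P$ equal to the restriction to $X$.
\end{IEEEproof}

The connectivity condition in $ii$) holds whenever the vertex connectivity of $\cG$ equals its maximum degree, as for cycles, hypercubes and toroidal grids.

\section{Analysis without Range Symmetry}

We measure the failure of Assumption~\ref{A2} by
\[
\delta=\dim\big(\Ran(D)+\Ran(D^{\T})\big)-{\rm rank}\,D=\nu-\dim\big(\Nul(D)\cap\Nul(D^{\T})\big).
\]

\begin{theorem}\label{general}
Let $q\geq1$.
\begin{itemize}
\item[$i$)] If $D$ is irreducible and $\delta\geq1$, then $\mu_{q}\geq q(\nu-2\delta)$.
\item[$ii$)] For every $m\geq1$ there are a chordal graph on $5m+2$ nodes and an irreducible nonnegative $D$, positive in both directions on every edge, such that $\delta=m$ and $\mu_{q}\leq q\nu-\delta$.
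\end{itemize}
\end{theorem}

\begin{IEEEproof}
For $i$) it suffices to treat $q=1$ and then take the Kronecker product with $I_{q}$. As in Lemma~\ref{stab}, choose $\zeta\neq0$ such that the Hermitian matrix $H=\zeta D+\bar{\zeta}D^{\T}$ has rank at least that of $D$. For $S\subseteq\cV$ and $T=\cV\setminus S$, define
\begin{align*}
W_{S}&=\{z\in\mathbb{C}^{n}:z_{S}=0,\ D^{\T}z=0,\ (Dz)_{T}=0\},\\
Z_{S}&=\{z\in\mathbb{C}^{n}:z_{S}=0,\ (D^{\T}z)_{S}=0,\ (Hz)_{T}=0\}.
\end{align*}
Then $W_{S}\subseteq Z_{S}$, with equality if $D^{\T}Z_{S}=\{0\}$. Put $\phi(S)=2\dim W_{S}-\dim Z_{S}$. We have $\phi(\varnothing)\geq2(\nu-\delta)-\nu=\nu-2\delta$.

Suppose that $W_{S}\neq Z_{S}$. Choose $j\in T$ such that $f(z)=(D^{\T}z)_{j}$ is not identically zero on $Z_{S}$, and put $S'=S\cup\{j\}$. We claim that $\phi(S')\geq\phi(S)$. Let
\[
Z'=\{z:z_{S'}=0,\ (D^{\T}z)_{S}=0,\ (Hz)_{T\setminus\{j\}}=0\}.
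\]
Then $Z_{S'}=Z'\cap\ker f$, and $Z_{S}\cap\{z_{j}=0\}$ has codimension at most one in $Z'$. Also $W_{S'}\supseteq W_{S}\cap\{z_{j}=0\}$.

Suppose first that some $y\in W_{S}$ has $y_{j}\neq0$. For $z\in Z'$ we have $\bar{y}_{j}(Hz)_{j}=y^{*}Hz=(Hy)^{*}z=0$. Hence $Z'=Z_{S}\cap\{z_{j}=0\}$. The functionals $z_{j}$ and $f$ are independent on $Z_{S}$, because $f(y)=0$. So $\dim Z_{S'}=\dim Z_{S}-2$, while $\dim W_{S'}\geq\dim W_{S}-1$.

Suppose instead that $z_{j}$ vanishes on $W_{S}$. Then $\dim W_{S'}\geq\dim W_{S}$. If $z_{j}$ does not vanish on $Z_{S}$, then $\dim Z'\leq\dim Z_{S}$. If it does, then $Z_{S}\subseteq Z'$, $\dim Z'\leq\dim Z_{S}+1$, and $f$ is nonzero on $Z'$. Either way, $\dim Z_{S'}\leq\dim Z_{S}$. This proves the claim.

Repeating this step, we reach a set $S$ with $W_{S}=Z_{S}$. Then $\dim W_{S}=\phi(S)\geq\nu-2\delta$. With the nodes of $S$ listed first, consider
\[
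N=\begin{bmatrix}{\rm diag}(t_{i})_{i\in S}&(D_{TS})^{\T}\\ D_{TS}&\alpha D_{TT}+\beta(D_{TT})^{\T}\end{bmatrix}.
\]
Both $N$ and $N^{\T}$ annihilate $W_{S}$ for all parameter values. At $(\alpha,\beta)=(\zeta,\bar{\zeta})$, repeated use of Lemma~\ref{kernel} gives real $t_{i}$ with $\Nul(N)=Z_{S}=W_{S}$. Hence, for generic real parameters, $N\in\cM_{1}$ is range symmetric and its null space consists of the real vectors of $W_{S}$. Its range contains $\Ran(D)$ and every $e_{i}$ with $i\in S$. Moreover, $N_{kl}\neq0$ whenever $k\in T$ and $D_{kl}\neq0$.

If $S\neq\varnothing$, irreducibility shows that each component of the graph of $N$ contains some $i\in S$. Apply Lemma~\ref{stab} to the corresponding diagonal block with $v=e_{i}$. The direct sum of the results is admissible and has $\dim W_{S}$ conserved quantities. If $S=\varnothing$, apply Lemma~\ref{stab} to $N$ with $v=e_{1}$. This keeps at least $\nu-\delta-1\geq\nu-2\delta$ quantities.

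For $ii$), take two nodes $h,h'$ and $m$ groups, each with nodes $a_{1},a_{2},c_{1},c_{2},c_{3}$. In each group, put $s=e_{a_{1}}+e_{a_{2}}$, $r_{1}=e_{c_{1}}+e_{c_{2}}+e_{c_{3}}$ and $r_{2}=e_{c_{1}}+2e_{c_{2}}+3e_{c_{3}}$. Define $D$ by
\[
De_{c_{i}}=s,\quad De_{a_{1}}=s+r_{1}+e_{h},\quad De_{a_{2}}=s+r_{2},\quad De_{h'}=e_{h},\quad De_{h}=e_{h'}+\sum_{\rm groups}e_{a_{1}},
\]
and let $\cG$ be its graph. The zero pattern of $D$ is symmetric, and $\cG$ is connected and chordal. The space $\Ran(D)$ has a basis consisting of $e_{h}$, $De_{h}$, and the vectors $s,r_{1},r_{2}$ of all groups. The space $\Ran(D^{\T})$ is spanned by $e_{h}$, $e_{h'}$, and the vectors $e_{a_{1}},e_{a_{2}},r_{1}$ of all groups. Thus $\delta=m$.

Let $\tilde{A}$ be admissible and fix a group. A vector of $\Ran(D)$ supported in $\{a_{1},a_{2},c_{i}\}$ is a multiple of $s$. Suppose that all columns of $\tilde{A}$ belonging to $c_{1},c_{2},c_{3}$ lie in $\Ran(\bD)$. Then $\tilde{A}$ maps ${\rm span}(r_{1},r_{2})\otimes\RR^{q}\subseteq\Ran(\tilde{A})$ into the smaller space $s\otimes\RR^{q}$. This contradicts $\Ran(\tilde{A})\cap\Nul(\tilde{A})=\{0\}$. So each group supports a column of $\tilde{A}$ outside $\Ran(\bD)$. If a vector of $\Ran(\bD)$ vanishes at $h$ and $h'$, then its part on each group also lies in $\Ran(\bD)$. The $m$ columns are therefore independent modulo $\Ran(\bD)$, and $\mu_{q}\leq q\nu-m$.
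\end{IEEEproof}

Thus, for $q=1$ and irreducible $D$ with a given $\delta\geq1$, the worst possible loss lies between $\delta$ and $2\delta$.

\section{Numerical Algorithm}

Under Assumptions~\ref{A1} and \ref{A2} and for $q\geq2$, the proof of Theorem~\ref{main} gives the following procedure in exact arithmetic.
\begin{itemize}
\item[1.] Compute a basis of $\Nul(D^{\T})$ and test whether each node is determined.
\item[2.] If some node $j$ is determined, reduce the support of $u$ as in Lemma~\ref{elementary} and define $P,b,g$ by (\ref{choice}). Otherwise use the choice in the proof of Theorem~\ref{main} $ii$).
\item[3.] Form $N=P\bD P^{\T}$, $v=Pb$, and the Hermitian matrix $M$ of Lemma~\ref{stab}. Repeatedly scale $v$ to an indicator vector and pass to a reduced pair (\ref{reduce}) that has no detached set. Record the order of the pivots.
\item[4.] Choose real $\alpha,\beta,t$ at which the $\rho$ leading minors of Lemma~\ref{stab} are nonzero. Define $C$ as in Lemma~\ref{FFlemma}, and halve $\varepsilon$ until there are $\rho$ distinct negative eigenvalues.
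\item[5.] Return $K=\tilde{A}-A\otimes I_{q}$, with $\tilde{A}$ given by (\ref{design}).
\end{itemize}
Step 1 alone gives $\mu_{q}$, in polynomial time for rational $D$. The pivoting in Step 3 needs no backtracking and takes $O((nq)^{4})$ arithmetic operations. The entries of $C$ can differ by many orders of magnitude, and we make no claim about conditioning or convergence rate.

\section{Illustrative Examples}

\begin{example}
Let $q=1$, and let $D$ be the adjacency matrix of a star $\cG$ with $n\geq3$ nodes. Then $\Nul(D)$ consists of the vectors that vanish at the center and sum to zero. The star is chordal, so $\mu_{1}=n-2$ by Theorem~\ref{scalar}.

Now let $\tilde{A}$ be admissible and symmetric, and hence negative semidefinite. Suppose that $\tilde{A}z=0$ with $z\neq0$. Then $z$ vanishes at the center, and $z_{i}\neq0$ at some leaf $i$. Row $i$ gives $\tilde{A}_{ii}=0$, and semidefiniteness gives $\tilde{A}e_{i}=0$. This is impossible, since $De_{i}\neq0$. So a symmetric design conserves nothing. \hfill$\blacktriangle$
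\end{example}

\begin{example}
Let $D$ be the adjacency matrix of the $m\times m$ grid $\cG$, with $m\geq2$. Its eigenvalues are $2\cos\frac{k\pi}{m+1}+2\cos\frac{l\pi}{m+1}$ for $1\leq k,l\leq m$, so $\nu=m$. The null vector $z_{(a,b)}=(-1)^{b}\sin\frac{a\pi}{m+1}\sin\frac{b\pi}{m+1}$ has no zero entry. Its restriction to either color class of the grid, extended by zero, is again a null vector. Hence no node is determined, and $\mu_{q}=qm-1$ for all $q\geq1$. In contrast, if $D$ is replaced by $D-\lambda I$ for a nonzero eigenvalue $\lambda$, then nothing is lost for $q\geq2$.

For $m=2$ and $q=1$, number the nodes around the cycle. The noise-free quantities are spanned by $x_{1}-x_{3}$ and $x_{2}-x_{4}$. The matrix
\[
\tilde{A}=(D+e_{1}e_{1}^{\T})\,{\rm diag}\big(-6,\tfrac{5}{6},-\tfrac{3}{5},\tfrac{5}{6}\big)
=\begin{bmatrix}-6&5/6&0&5/6\\-6&0&-3/5&0\\0&5/6&0&5/6\\-6&0&-3/5&0\end{bmatrix}
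\]
is admissible, has eigenvalues $0,-1,-2,-3$, and conserves $x_{2}-x_{4}$. \hfill$\blacktriangle$
\end{example}

\section{Conclusion}

For connected, range-symmetric noise and node states of dimension at least two, we found the exact number of quantities that a topology-preserving semistabilizer with matrix gains can conserve. The network constraint costs one quantity if no node is determined, and nothing otherwise. For scalar states the loss is still at most one, but we have not proved that a determined node always removes it. That question remains open, as do the best constant in Theorem~\ref{general} and the minimization of the quadratic cost among designs that attain $\mu_{q}$.

\appendix

\begin{lemma}\label{kernel}
If $M$ is Hermitian, then $\Nul(M+tvv^{*})=\Nul(M)\cap v^{\perp}$ for all but at most one real $t$. For these $t$, the range of $M+tvv^{*}$ is $\Ran(M)+\mathbb{C}v$.
\end{lemma}

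\begin{IEEEproof}
If $v\notin\Ran(M)$ and $t\neq0$, then $Mz=-t(v^{*}z)v$ forces both sides to vanish. If $v=My$, then $\Nul(M)\subseteq v^{\perp}$ and $M+tvv^{*}=(I+tvy^{*})M$. The first factor is invertible unless $1+ty^{*}v=0$. Taking orthogonal complements gives the range.
\end{IEEEproof}

The last lemma is the Fisher--Fuller theorem \cite{FF,Bal} in a form that allows singular matrices.

\begin{lemma}\label{FFlemma}
Let $M\in\RR^{m\times m}$ be nested with rank $\rho$. Then there is an invertible diagonal $C$ such that $MC$ has $\rho$ distinct negative eigenvalues.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_{k}$ be the leading principal minor of order $k$, with $\Delta_{0}=1$. For $\varepsilon>0$, put $c_{k}=-{\rm sgn}(\Delta_{k}/\Delta_{k-1})\varepsilon^{k}$ for $k\leq\rho$ and $c_{k}=\varepsilon^{k}$ for $k>\rho$. Expanding in principal minors gives
\[
\det(sI-MC)=s^{m-\rho}\sum_{k=0}^{\rho}a_{k}s^{\rho-k},\qquad a_{k}=\varepsilon^{k(k+1)/2}\big(|\Delta_{k}|+O(\varepsilon)\big).
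\]
Evaluate the sum at $s=-\varepsilon^{l+1/2}$ for $l=0,\ldots,\rho$. The exponent of $\varepsilon$ in term $k$ is $(k-l)^{2}/2$ plus a quantity independent of $k$. For small $\varepsilon$ the term $k=l$ dominates, and the sum has sign $(-1)^{\rho-l}$. These sign changes give $\rho$ distinct negative roots.
\end{IEEEproof}

\end{document}
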